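# The Exact Threshold for Off-the-Grid Recovery of Random Time and Frequency Shifts with Any Number of Antennas

Claude

*Autonomous unpublished manuscript*

## Abstract

An array of $R$ antennas records $L$ samples of the echoes of a known waveform from $s$ targets with continuous delays and Doppler shifts. We determine the asymptotic probability that atomic norm minimization recovers a uniformly random scene, on which no separation condition is imposed. Let $t>1$ solve $R(t-1-\log t)=\log L$. For every waveform of nearly minimal coherence and every $R\ge1$, recovery has a sharp threshold at $s=L/(1+t)$. The threshold is asymptotic to $L/\log L$ for one antenna and saturates at $L/2$ when $R\gg\log L$. Above it, the recovery probability tends to zero. Below it, the probability is $\exp(-s^2/4L^2)+o(1)$, and the only obstruction is a pair of targets within half a resolution cell in the $\ell_1$ distance.

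## 1 Introduction

In radar imaging and wireless channel estimation, a receiver must separate delayed and frequency-shifted copies of a known waveform. With $R$ antennas, it observes
$$y_m(\cdot)=\sum_{j=1}^s b_{jm}\,x(\cdot-\bar\tau_j)\,e^{i2\pi\bar\nu_j(\cdot)},\qquad m=1,\dots,R.$$
Safari, Daei and Haddadi [1] proposed an atomic norm program for finding the shifts from $L$ samples per antenna. For a Gaussian waveform, random attenuation directions and separated shifts, they showed that about $s\log^2L\,(1+R^{-1}\log L)$ samples suffice. Their experiments suggest that antennas reduce both the sample count and the required separation.

This paper asks how far these two gains go. *If the scene is drawn uniformly at random, with no separation imposed, what is the probability that the program recovers it?*

The question has a special feature in this model. There are $L^2$ resolution cells, so random targets begin to collide when $s$ is of order $L$. This is also the order at which the samples run out. One antenna never reaches this regime. We show that logarithmically many antennas do, and that the limits on sampling and on resolution then appear together in one formula.

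### 1.1 Related Works and Key Differences

Heckel, Morgenshtern and Soltanolkotabi [2] introduced the single-antenna problem, building on the dual polynomials of Candès and Fernandez-Granda [4]. Their guarantee, revisited in [3], allows order $L/\log^3L$ targets. The results in [1–3] are sufficient conditions that hold for every separated set of positions. Ours concerns random positions and is necessary and sufficient, including the constant.

For shifts on a grid, Herman and Strohmer [5] and Pfander and Rauhut [6] reach order $L/\log L$. Eldar and Rauhut [7] give average-case guarantees for multiple measurement vectors.

Exact thresholds are known for independent Gaussian measurements, where two measurements per nonzero entry is the limit for long blocks [8]. Recent work obtains linear sparsity for subsampled unitary matrices [9], and Gaussian thresholds for certain deterministic frames whose size is proportional to the dimension [10]. Our dictionary is continuous, has $L^2$ cells in dimension $L$, and is shared by all antennas.

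The dual polynomial below is a martingale that absorbs one target at a time. Two devices come from discrepancy theory: freezing constraints that become nearly tight [11], and avoiding a few directions of large variance [12]. Bernstein-type inequalities have been used before to prove that separation is necessary [13]. Our converse for the sample count uses Lindeberg's replacement method.

### 1.2 Notations

Positions $r=(\tau,\nu)$ lie in $\mathbb T^2=(\mathbb R/\mathbb Z)^2$, with wrap-around $\ell_\infty$ and $\ell_1$ norms $|r|$ and $|r|_1$. Integrals in $r$ use the uniform measure. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Complex spaces carry the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^HB$, and $*$ denotes the adjoint of a real-linear map. We write $A\lessapprox B$ for $A\le L^{o(1)}B$. Constants $c,C>0$ may depend on the fixed parameters $\eta,\delta$. "With high probability" means with probability $1-o(1)$.

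## 2 System Model and Recovery via Convex Optimization

We use the sampled model of [1, 2]. Let $L=2N+1$, let $x\in\mathbb C^L$ be extended periodically, and put
$$D_N(\tau)=\frac1{2N+1}\sum_{|k|\le N}e^{i2\pi k\tau},\qquad K(r)=D_N(\tau)D_N(\nu).$$
The atoms and the Gabor matrix are
$$[a(r)]_{(k,l)}=D_N(\tfrac lL-\tau)D_N(\tfrac kL-\nu),\qquad G_{p,(k,l)}=x_{p-l}e^{i2\pi kp/L},$$
where $|p|,|k|,|l|\le N$. Thus $a(r)^Ta(r')=K(r-r')$. Writing $u(r)=Ga(r)$, the data are
$$Y=\sum_{j=1}^sc_ju(r_j)\varphi_j^H,\qquad c_j>0,\quad \varphi_j\in\mathbb C^R,\quad\|\varphi_j\|=1.$$
Minimizing the atomic norm and reading off an optimal decomposition amounts to solving
$$\min\sum_k\|\tilde b_k\|\quad\text{subject to}\quad Y=\sum_ku(\tilde r_k)\tilde b_k^H\tag1$$
over finite families with distinct $\tilde r_k$ and nonzero $\tilde b_k$. Let $\mathcal R$ be the event that the true scene is the only solution.

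Our sole assumption on the waveform is
$$\|x\|=1,\qquad\mu\le L^{-1/2+o(1)},\tag2$$
where $\mu$ is the largest absolute inner product of distinct columns of $G$. The Gaussian waveform of [1], once normalized, satisfies (2) with high probability by the Hanson–Wright inequality. The deterministic Alltop waveform has $\mu=L^{-1/2}$ for prime $L\ge5$ [5].

## 3 Main Result

Put $h(y)=y-1-\log y$, and define $t>1$ and $s_*$ by
$$R\,h(t)=\log L,\qquad s_*=\frac L{1+t}.$$
Let $\mathcal S=\{r_1,\dots,r_s\}$ and $\Delta=\min_{j\ne k}|r_j-r_k|_1$.

**Theorem 1.** *Let $L\to\infty$, with $R\ge1$, $s\ge2$ and $x$ depending on $L$. Assume (2). Let all $r_j$ and $\varphi_j$ be independent and uniform on $\mathbb T^2$ and on the unit sphere, respectively. The amplitudes $c_j>0$ are arbitrary. Fix $\eta>0$.*

*(a) If $s\le(1-\eta)s_*$, then $\mathcal R$ and $\{\Delta>1/(2L)\}$ differ by an event of probability $o(1)$, and*
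$$\mathbb P(\mathcal R)=\exp\Big(-\frac{s^2}{4L^2}\Big)+o(1).$$

*(b) If $s\ge(1+\eta)s_*$, then $\mathbb P(\mathcal R)\to0$.*

Proof. See Appendices 5.3 and 5.5.

**Remark** (Value of an antenna). If $R=o(\log L)$, then $s_*\sim RL/\log L$. If $R/\log L\to\infty$, then $s_*\sim L/2$. A load $s/L\to\alpha\in(0,1/2)$ requires asymptotically $\log L/h(\frac{1-\alpha}{\alpha})$ antennas. For example, $\alpha=1/4$ requires about $1.11\log L$, and $\alpha=1/3$ about $3.26\log L$.

**Remark** (Separation). When $s$ is proportional to $L$ and below the threshold, the exact separation requirement is
$$|\tau_j-\tau_k|+|\nu_j-\nu_k|>\frac1{2L}.$$
The sufficient condition in [1] is about $4.76/L$ in the maximum norm. That condition holds with probability bounded away from zero when $s=O(L)$. Conditioning on it therefore leaves the threshold unchanged and turns the limit in (a) into one.

**Remark** (Scope). The theorem is asymptotic and noiseless. It concerns the program (1), and does not assert that its lowest-degree semidefinite relaxation is exact.

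A *dual polynomial* is a function $q(r)=\Lambda^Hu(r)$ with $\Lambda\in\mathbb C^{L\times R}$. Both parts of the theorem use the following standard criterion.

**Proposition 1.** *If $\mathcal R$ occurs, some dual polynomial satisfies*
$$q(r_j)=\varphi_j\ \text{ for all }j,\qquad\sup_r\|q(r)\|\le1.\tag3$$
*Conversely, $\mathcal R$ occurs if the $u(r_j)$ are linearly independent and such a polynomial has $\|q\|<1$ off $\mathcal S$.*

## 4 Conclusion

For random scenes, we found the exact number of targets that the multi-antenna atomic norm program can recover, and its limiting success probability. Neither depends on the waveform within the class (2). Logarithmically many antennas allow linearly many targets, while no number of antennas takes the threshold past $L/2$.

## 5 Appendix

We may assume $\eta\le1/4$. Note that $h(y)/y$ increases for $y\ge1$, that $t\le C\log L$, and that
$$s_*/L\le1/t\le R/\log L.\tag4$$

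### 5.1 Proof of Proposition 1

The optimal value of (1) is a norm of $Y$, with dual norm $\sup_r\|\Lambda^Hu(r)\|$. If the scene is optimal, some $\Lambda$ of dual norm one has $\langle\Lambda,Y\rangle=\sum c_j$. This forces (3).

Conversely, pairing a feasible family with $\Lambda$ shows that its cost is at least $\sum c_j$. Equality requires its positions to lie in $\mathcal S$. Linear independence then determines the coefficients. ∎

### 5.2 Two auxiliary lemmas

We have $\|a(r)\|_1\le C\log^2L$ and
$$|(Gv)^HGv'-v^Hv'|\le\mu\|v\|_1\|v'\|_1.\tag5$$

**Lemma 1.** *For uniform $r$, the vector $u=u(r)$ satisfies $\|u\|=1$ and $\mathbb Euu^H=I/L$. For every $B\in\mathbb C^{L\times L}$,*
$$\mathbb E\Big|u^HBu-\frac{\operatorname{tr}B}L\Big|^2\lessapprox\frac{\|B\|_F^2}{L^2},\qquad\mathbb E|u^TBu|^2\lessapprox\frac{\|B\|_F^2}{L^{3/2}}.$$
*In particular, $\mathbb E|z^Hu|^4\lessapprox L^{-2}\|z\|^4$.*

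**Lemma 2.** *Let $\xi_1,\dots,\xi_L$ be martingale differences in $\mathbb R^d$ with*
$$\mathbb E_{k-1}\|\xi_k\|^4\lessapprox L^{-2},\qquad\mathbb E_{k-1}\xi_k\xi_k^T\preceq\sigma_k^2I/d,$$
*where $\sigma_k$ is predictable. Let $0<\sigma\le2$ and $y>1$, with $d,y,1/\sigma\lessapprox1$. Outside an event of probability $2e^{-dh(y)/2}+L^{-20}$, every $k$ with $\sum_{j\le k}\sigma_j^2\le\sigma^2$ satisfies*
$$\Big\|\sum_{j\le k}\xi_j\Big\|\le(1+o(1))\sigma\sqrt y+50\max_{j\le k}\|\xi_j\|.$$

Proofs. See Appendices 5.6 and 5.7.

### 5.3 Proof of Theorem 1(a)

The main step is the following construction.

**Proposition 2.** *Let $s\le(1-\eta)s_*$ and $R\le3\log^2L$. Let $M\to\infty$ with $M\le\log\log L$, and put $\epsilon=1/M$. Fix weights $\lambda_j\in[1-\epsilon,1+\epsilon]$. Fix a set $\mathcal J$ of targets consisting of at most $M^3$ pairs, at mutual distances at least $L^{-1/2}$, each satisfying*
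$$|r_j-r_k|<M/L,\qquad|r_j-r_k|_1\ge(\tfrac12+\eta)/L,\qquad|\varphi_j^H\varphi_k|\le\epsilon.$$
*Draw the remaining targets uniformly, conditioned on the event $\mathcal I$ that each is at distance at least $M/L$ from every other target.*

*There is $c_0=c_0(\eta)>0$ such that, for each fixed $\delta\in(0,1)$, the following holds with probability at least $1-L^{-c}$. The $u(r_j)$ are linearly independent, and some dual polynomial has $q(r_j)=\lambda_j\varphi_j$, with $f=\|q\|^2$ satisfying*
$$\nabla f=0\text{ on }\mathcal S,\qquad f(r)\le1-c_0\min\{1,L^2\operatorname{dist}(r,\mathcal S)^2\}+\delta.\tag6$$

Proof. See Appendix 5.4.

By passing to subsequences, assume $s/L\to\alpha$. For fixed $b>0$, the events $\{|r_j-r_k|_1\le b/L\}$ have probability $2b^2/L^2$. They are pairwise independent, and each is independent of the family of those sharing no index with it. The Chen–Stein bound [14] approximates their count by a Poisson variable with total variation error $O(1/L)$. Hence
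$$\mathbb P(\Delta>b/L)\to e^{-\alpha^2b^2}.\tag7$$
Since $\eta$ may be decreased, it suffices to prove failure on $\{L\Delta\le\frac12-\eta\}$ and success on $\{L\Delta\ge\frac12+\eta\}$, up to probability $o(1)$.

#### 5.3.1 Showing that a close pair prevents recovery

By (7) we may assume $\alpha>0$, so $R\ge c\log L$ by (4). The closest pair then has $\|\varphi_k-\varphi_j\|=\sqrt2+o(1)$ with high probability. Given (3), put
$$\psi(b)=\Big\langle\frac{\varphi_k-\varphi_j}{\|\varphi_k-\varphi_j\|},\,q\big(r_j+b(r_k-r_j)\big)\Big\rangle.$$
This real function is bounded by one on $\mathbb R$ and has exponential type at most $\sigma=\pi L\Delta$. Such functions satisfy $\psi'^2\le\sigma^2(1-\psi^2)$ [15]. Since $\psi(1)=-\psi(0)=1/\sqrt2+o(1)$, integrating $(\arcsin\psi)'$ gives $\sigma\ge\pi/2-o(1)$. Thus $L\Delta\ge\frac12-o(1)$.

#### 5.3.2 Showing that recovery succeeds when $R\le3\log^2L$

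Let $\mathcal J$ consist of the targets having another target at distance less than $M/L$. If $\alpha=0$, take $M=\min\{\log\log L,\sqrt{L/s}\}$, so that $\mathcal J$ is empty with high probability.

If $\alpha>0$, take $M=\log\log L$. The expected number of close pairs is $O(M^2)$. Two of them overlap or lie within $L^{-1/2}$ with probability $O(M^4/L)$. Each has $|\varphi_j^H\varphi_k|>\epsilon$ with probability at most $M^2/R$. So on $\{L\Delta\ge\frac12+\eta\}$, up to probability $o(1)$, conditioning on $\mathcal J$ puts us in the setting of Proposition 2, with $\lambda_j=1$.

It remains to show that, for small $\delta$, (6) and $f(r_j)=1$ imply $f<1$ off $\mathcal S$. For $|e|=1$, Bernstein's inequality gives
$$|f(r_j+be/L)-1-Ab^2|\le C_0b^3,$$
where $A$ depends on $j,e$ and $C_0$ is absolute. Put $b_0=\min\{1/8,c_0/(4C_0)\}$ and $\delta=c_0b_0^2/4$. Applying (6) at $b=b_0$ gives $A\le-c_0/2$. Therefore $f\le1-c_0b^2/4$ for $0<b\le b_0$. At larger distances from $\mathcal S$, (6) itself gives $f<1$. Proposition 1 applies.

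#### 5.3.3 Showing that recovery succeeds for larger $R$

Let $R_0=\lceil\log^2L\rceil$. For large $L$, $s$ is at most $1-\eta/2$ times the threshold for $R_0$ antennas. Condition on the positions in $\mathcal J$ as above, and write $\mathbf U=[u(r_j)]$ and $\Phi=[\varphi_j]$. Let $\mathcal G$ be the compact convex set of matrices $\mathbf U^HQ\mathbf U$, where $Q\succeq0$ and $f=u^HQu$ satisfies (6) with the constants for $\eta/2$.

Let $\Pi$ consist of $R_0$ rows of an independent Haar unitary, and put $\tilde\Phi=\sqrt{R/R_0}\,\Pi\Phi$. Its columns have independent uniform directions, independent of their lengths. Except with probability $L^{-10}$, the lengths are within $\epsilon$ of one and the pairs in $\mathcal J$ meet the angle condition. Proposition 2 gives linear independence and $\tilde\Phi^H\tilde\Phi\in\mathcal G$ with probability at least $1-L^{-c}$.

Suppose that $\Phi^H\Phi\notin\mathcal G$. A separating hyperplane yields a traceless Hermitian matrix $A$ such that $\tilde\Phi^H\tilde\Phi\notin\mathcal G$ whenever $X=\operatorname{tr}(\Pi A\Pi^H)\ge0$. With respect to $\Pi$,
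$$\mathbb EX=0,\qquad\mathbb EX^2=\frac{R_0(R-R_0)}{R(R^2-1)}\|A\|_F^2,\qquad(\mathbb EX^4)^{1/4}\le\frac{CR_0}R\|A\|_F.$$
The last bound is the triangle inequality over the rows of $\Pi$. For $A\neq0$, Hölder's inequality gives
$$\mathbb P(X\ge0)\ge\frac{(\mathbb EX^2)^2}{4\mathbb EX^4}\ge\frac c{R_0^2},$$
and the case $A=0$ is trivial. Consequently $\mathbb P(\Phi^H\Phi\notin\mathcal G)\le CR_0^2L^{-c}\to0$.

If $\Phi^H\Phi=\mathbf U^HQ\mathbf U\in\mathcal G$, choose a contraction $W$ with $WQ^{1/2}\mathbf U=\Phi$. Then $q=WQ^{1/2}u$ interpolates the $\varphi_j$. By the argument of 5.3.2, $\|q\|^2\le u^HQu<1$ off $\mathcal S$. ∎

### 5.4 Proof of Proposition 2

We have $\mathbb P(\mathcal I)\ge(1-4sM^2/L^2)^s=L^{-o(1)}$. We may therefore take the remaining targets $(r_k,\varphi_k)$, $k=1,\dots,s'$, to be independent, and bound the probability that $\mathcal I$ holds while the construction fails.

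Put $p_k=1-k/L\ge1/2$. Two positions are called *far* if their distance is at least $M/(3L)$.

#### 5.4.1 Choice of constraints

Let $\mathcal V(r)$ be the span of the partial derivatives of $a$ at $r$ of orders $0,\dots,n_0$. By Taylor's theorem and the decay of $K$, we can fix $n_0\ge1$ so that
$$|K(r-r')|\operatorname{dist}(a(r),\mathcal V(r'))\le\delta/4\qquad\text{for all }r,r'.\tag8$$
After scaling each differentiation by $1/L$, the Gram matrix of these derivatives is independent of $r$. It converges to a nonsingular Gram matrix of monomials on a square. Gram–Schmidt thus gives an orthonormal basis $v_0=a,v_1,\dots,v_n$ with bounded coefficients. Summation by parts gives
$$|v_i(r)^Tv_{i'}(r')|\le C/(1+L|r-r'|).$$

M. Riesz's formula [16] expresses $L^{-1}\partial$, on trigonometric polynomials of degree $N$, as convolution with a real measure of total variation at most $\pi$. Hence
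$$v_i(r)=\int a(r+z)\,dm_i(z),\qquad\|m_i\|\le C.\tag9$$

Define real-linear maps into $\mathbb C^{L\times R}$ by
$$S_i(r)e=Gv_i(r)e^H,\qquad S=[S_0,\dots,S_n],$$
$$U_k(e,\theta)=S_0(r_k)e+\sum_{i=1}^n\theta_iS_i(r_k)\varphi_k,$$
where $e\in\mathbb C^R$ and $\theta\in\mathbb R^n$. Note that $S_0(r)^*\Lambda=q(r)$. We impose
$$U_k^*\Lambda=(\lambda_k\varphi_k,0).\tag{10}$$
The first derivatives of $a$ are orthogonal to $a$. Thus (10) gives the required value and $\nabla\|q\|^2(r_k)=0$.

By (5), $S(r)^*S(r')$ is within $L^{-1/2+o(1)}$ of $\mathbf K(r,r')=[v_i(r)^Tv_{i'}(r')I]_{i,i'}$. Lemma 1 and (9) give
$$\Big\|\mathbb EU_kU_k^*-\frac IL\Big\|\le\frac C{LR},\qquad\mathbb E\|S^*Z\|^2\le\frac{C\|Z\|_F^2}L,\qquad\mathbb E\|S^*Z\|^4\lessapprox\frac{\|Z\|_F^4}{L^2}.\tag{11}$$
Let $P_k$ project onto the orthogonal complement of the ranges of $U_1,\dots,U_k$.

**Lemma 3.** *With probability at least $1-L^{-5}$, the following holds for every $k$ such that $r_1,\dots,r_k$ have mutual distances at least $M/L$. If $r,r'$ are far from these targets, then*
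$$\|S(r)^*P_kS(r')-p_k\mathbf K(r,r')\|\le C\epsilon.\tag{12}$$
*The same holds with any one target deleted from the list.*

Proof. See Appendix 5.8.

As a consequence, if $r'$ is at distance at least $M/L$ from $r_1,\dots,r_k$, then
$$\|S(r)^*P_kS(r')\|\le C\epsilon\qquad\text{for every }r\text{ far from }r'.\tag{13}$$
Indeed, $r$ fails to be far from at most one target $r_j$. If $P'$ is the projector with that target deleted, apply (12) to each factor in $P_k=P'-P'U_j(U_j^*P'U_j)^{-1}U_j^*P'$.

#### 5.4.2 Choice of initial coefficients

Put $N'=N-\lceil L/(2+4\eta)\rceil\ge cL$ and $F(r)=D_{N'}(\tau)D_{N'}(\nu)$. For a pair $j,k$ in $\mathcal J$, let $d=r_k-r_j$ and
$$\phi(r)=2\pi\Big\lfloor\frac1{4|d|_1}\Big\rfloor\operatorname{sign}(d)\cdot(r-r_j).$$
Then $\phi(r_k)=\pi/2+O(M/L)$. Let $\bar q$ be the sum, over the pairs, of
$$F(r-r_j)\cos\phi(r)\,\varphi_j+F(r-r_k)\sin\phi(r)\,\varphi_k.$$
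The lower bound on $|d|_1$ ensures that $\bar q$ has degree at most $N$. By (5), the dual polynomial with coefficient matrix $\sum_gu(g)\bar q(g)^H$, summed over the grid of spacing $1/L$, equals $\bar q+O(L^{-1/3})$. At the targets in $\mathcal J$ it satisfies
$$q(r_j)=\lambda_j\varphi_j,\qquad L^{-1}\langle\varphi_j,\nabla q(r_j)\rangle=0$$
up to errors $O(\epsilon)$.

Remove these errors by Hermite interpolation with the vectors $u$, $L^{-1}\partial_\tau u$ and $L^{-1}\partial_\nu u$ at those targets. Their Gram matrix is block diagonal by pairs, up to $O(L^{-1/3})$. The blocks have bounded inverses. Indeed, along a subsequence either $L|d|\to\infty$ and the two targets decouple, or $Ld$ has a nonzero limit and the block tends to the Gram matrix of six linearly independent exponential monomials. The correction is therefore uniformly $O(\epsilon)$.

We obtain $\Lambda_0$ with $\|\Lambda_0\|_F\lessapprox1$, whose polynomial $q_0$ meets the conditions on $\mathcal J$ exactly and satisfies
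$$\|q_0(r)\|^2\le\max_{j\in\mathcal J}F(r-r_j)^2+o(1).\tag{14}$$
Also $\|S(r)^*\Lambda_0\|=o(1)$ for $r$ far from $\mathcal J$. If $\mathcal J$ is empty, take $\Lambda_0=0$.

#### 5.4.3 Choice of updates

We define $\Lambda_k$ and $q_k=\Lambda_k^Hu$ recursively. Let $\Omega$ be a grid with spacing of order $1/(L\log L)$. Some of its points will be *frozen*, meaning that the value of $q$ there no longer changes. Initially we freeze the points not far from $\mathcal J$.

Put $\beta_k=R\|\Lambda_k\|^2/L$. The recursion continues from time $k$ only if all earlier steps were good, as defined below, and:

- **(C1)** The conclusions of Lemma 3 hold for the first $k$ targets.
- **(C2)** $\sup_r\|q_k(r)\|\le2$.
- **(C3)** $1+\beta_k\le(1+L^{-1/4})p_k^{-1-\sqrt\epsilon}$.
- **(C4)** At most $L^{1-\eta/2}$ points are frozen.

Otherwise it stops, and all later increments are zero.

Write $r,\varphi,\lambda,U$ for the data of target $k+1$, and put $H=U^*P_kU$. Let $\chi_0$ indicate that $r$ is at distance at least $M/L$ from $\mathcal J$ and from all earlier targets.

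**Lemma 4.** *Let $\Xi=\chi_0UH^{-1}((\lambda\varphi,0)-U^*\Lambda_k)$. There is a subspace $\mathcal N_k$, determined by the past and of dimension $\lessapprox L^{3/4}$, such that*
$$\mathbb E_k\langle Z,\Xi\rangle^2\le(1+C\epsilon)\frac{1+\beta_k}{2RLp_k^2}\|Z\|_F^2\qquad\text{for all }Z\perp\mathcal N_k.$$

Proof. See Appendix 5.9.

Let $\tilde P$ project onto the vectors in the range of $P_k$ that are orthogonal to $\mathcal N_k$, to the ranges of $S$ at the targets in $\mathcal J$, and to the ranges of $S_0$ at the frozen points. Then $P_k-\tilde P$ is a projector of rank $\lessapprox L^{1-\eta/2}$. Call the step *good*, with indicator $\chi$, if
$$\chi_0=1\quad\text{and}\quad\|(P_k-\tilde P)S(r)\|^2\le L^{-\eta/8}.$$

To control the second condition, take an orthonormal basis $Z_l$ of the range of $P_k-\tilde P$, and put $B=\sum_lZ_lZ_l^H$. Then $\|B\|\le2R$ and $\operatorname{tr}B\lessapprox L^{1-\eta/2}$. By (9), the squared norm is at most $C$ times an average of translates of $u^HBu$. By Lemma 1, this average has mean $\lessapprox L^{-\eta/2}$ and variance $\lessapprox L^{-1-\eta/2}$. Chebyshev's inequality shows that the second condition fails at some step with probability $\lessapprox L^{-\eta/4}$.

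Put $\tilde H=U^*\tilde PU$ and $A=\mathbb E_k[\chi\tilde PU\tilde H^{-1}U^*]$. By (11) and (12), $\|A\|\le C/L$. Define
$$\Lambda'=(I-A)^{-1}\Lambda_k,\qquad\Lambda_{k+1}=\Lambda'+\chi\tilde PU\tilde H^{-1}\big((\lambda\varphi,0)-U^*\Lambda'\big).$$
After a good step, freeze every point of $\Omega$ that is far from all targets so far and has $\|q_{k+1}\|^2>1-\eta^2/2$.

The increment $\xi=\Lambda_{k+1}-\Lambda_k$ lies in the range of $\tilde P$. It therefore preserves earlier constraints and frozen values. A good step enforces (10). Since $\tilde H$ is then invertible, $u(r)$ is also linearly independent of the earlier target vectors.

The term $\chi\tilde PU\tilde H^{-1}(\lambda\varphi,0)$ is odd in $\varphi$. Hence $\mathbb E_k\Lambda_{k+1}=(I-A)\Lambda'=\Lambda_k$, so the process is a martingale.

By (C2), $\|\Lambda_k\|_F^2\le4L$, and so $\|\Lambda'-\Lambda_k\|_F\le CL^{-1/2}$. By (9), $\|U^*\Lambda'\|\le C$, and so $\|\xi\|_F\le C$. On good steps $\|H-\tilde H\|\le L^{-\eta/8}$. Applying Lemma 4 to $\tilde PZ$, and (11) to the errors, gives
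$$\mathbb E_k\langle Z,\xi\rangle^2\le(1+C\epsilon)\frac{1+\beta_k}{2RLp_k^2}\|P_kZ\|_F^2\qquad\text{for every }Z.\tag{15}$$
For any real-linear $V:\mathbb C^R\to\mathbb C^{L\times R}$ with $\|V\|\le C$, we also have
$$\|V^*\xi\|\le C\chi\|V^*P_kU\|+o(1).\tag{16}$$
If $V$ is fixed before the step, (11) gives $\mathbb E_k\|V^*\xi\|^4\lessapprox L^{-2}$.

#### 5.4.4 Showing that (C3) persists

For a unit vector $e$, the vector $\xi e$ is orthogonal to $u(r_1),\dots,u(r_k)$. Sum (15) over $Z=ze^H$, where $z$ runs through a real orthonormal basis of their complex orthogonal complement. This gives
$$\mathbb E_k\xi^H\xi\preceq(1+C\epsilon)\frac{1+\beta_k}{Rp_k}I.$$
By (15), the martingale part of $\Lambda_k^H\Lambda_k$ has increments with second moments $\lessapprox1$. Doob's inequality keeps it below $L^{2/3}$, except with probability $\lessapprox L^{-1/3}$. On this event, up to and including the stopping time,
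$$1+\beta_k\le1+L^{-1/4}+(1+C\epsilon)\sum_{j<k}\frac{1+\beta_j}{L-j}.$$
Gronwall's inequality gives $1+\beta_k\le(1+L^{-1/4})p_k^{-1-C\epsilon}$, which implies (C3).

#### 5.4.5 Showing that $q$ satisfies (6)

We have
$$\sum_{k<s}\frac1{Lp_k^2}\le\frac s{L-s}\le\frac{1-\eta}t,\qquad R\,h((1+\eta)t)\ge(1+\eta)\log L.$$
Fix $V$ and $b\in[0,1]$. Lemma 2, with $d=2R$ and $y=(1+\eta)t$, gives the following outside an event of probability $3L^{-1-\eta}$. As long as $\|P_lV\|^2\le p_lb+C\epsilon$ for $l<k$ and the increments of $V^*\Lambda$ are $o(1)$,
$$\|V^*(\Lambda_k-\Lambda_0)\|^2\le(1-\eta^2)b+o(1).\tag{17}$$

*Points far from the targets.* Let $r\in\Omega$ be far from $\mathcal J$, and take $V=S_0(r)$ and $b=1$. By (12), (13) and (16), the hypotheses of (17) hold while $r$ remains far from the targets. Thus $r$ is frozen with probability at most $3L^{-1-\eta}$. By Markov's inequality, (C4) fails with probability $\lessapprox L^{-\eta/2}$. Since the increments are $o(1)$, every such point, frozen or not, satisfies
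$$\|q_k(r)\|^2\le1-\eta^2/2+o(1).\tag{18}$$

*Points near a target.* Condition on $(r_j,\varphi_j)$, and let $r\in\Omega$ not be far from $r_j$. Put $K_i=v_i(r_j)^Ta(r)$, so that $K_0=K(r-r_j)$, and define
$$Te=\big(K_0e,(K_i\langle\varphi_j,e\rangle)_{i\ge1}\big),\qquad V=S_0(r)-U_jT.$$
Once step $j$ is completed, $V^*\Lambda_k=q_k(r)-\lambda_jK_0\varphi_j$. On $\mathcal I$ we have $V^*\Lambda_0=o(1)$. Deleting target $j$ enlarges the projector, so (12) gives, for unit $e$,
$$\|P_lVe\|_F^2\le p_l(1-\|Te\|^2)+C\epsilon.$$
Here $1-\|Te\|^2\le1-K_0^2$. For $e=\varphi_j$, it equals $\operatorname{dist}(a(r),\mathcal V(r_j))^2$.

All increments other than the $j$th remain martingale differences under the conditioning, and are $o(1)$ by (13) and (16). The $j$th is also $o(1)$, because (12) gives $\|V^*P_{j-1}U_j\|\le C\epsilon$. Omit it, and apply (17) both to $V$ and to $V$ composed with the projection onto $\mathbb R\varphi_j$. Using (8), we obtain, for $k\ge j$,
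$$\|q_k(r)\|^2\le K_0^2+\delta/2+(1-\eta^2)(1-K_0^2)+o(1).\tag{19}$$
There are $\lessapprox L$ pairs $(j,r)$, so the total failure probability is $\lessapprox L^{-\eta}$.

Together, (14), (18) and (19) cover $\Omega$ after every good step. Bernstein's inequality extends them to $\mathbb T^2$ with error $o(1)$. In particular, (C2) persists. Thus, on $\mathcal I$, the recursion finishes except with probability $L^{-c}$.

Finally, $1-K(r)^2$ and $1-F(r)^2$ are at least $c(\eta)\min\{1,L^2|r|^2\}$. This proves (6). ∎

### 5.5 Proof of Theorem 1(b)

A polynomial satisfying (3) does so for every subscene. We may thus take $s=\lceil(1+\eta)s_*\rceil$, so that
$$\rho:=\frac s{L-s}\ge\frac{1+\eta}t.$$
We test $q$ against a random field $w$ and derive incompatible bounds.

#### 5.5.1 Choice of the test field

Put $\gamma=\log^{-10}L$, $A=(\mathbf U^H\mathbf U+\gamma I)^{-1}$ and $m=\operatorname{tr}A/L$. A subscript $-j$ denotes deletion of target $j$. Schur's formula gives
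$$A_{jj}^{-1}=\gamma+\gamma\,u(r_j)^H(\mathbf U_{-j}\mathbf U_{-j}^H+\gamma I)^{-1}u(r_j).$$
Its mean over $r_j$ is $\gamma+1-(s-1)/L+\gamma\operatorname{tr}A_{-j}/L$. Interlacing gives $0\le\operatorname{tr}A-\operatorname{tr}A_{-j}\le1/\gamma$. The Jensen and Efron–Stein inequalities therefore yield
$$\mathbb Em\ge\frac{s/L}{1-s/L+2\gamma+\gamma\mathbb Em},\qquad\operatorname{Var}m\lessapprox L^{-1}.$$
Hence $m\ge(1-o(1))\rho$ with high probability. Fix positions with this property.

Let $\Phi'$ have $L$ further independent uniform unit columns. Define
$$w(r)=\Phi A\mathbf U^Hu(r)+\gamma\Phi'u(r)=\sum_{j=1}^{s+L}\ell_j(r)\varphi_j.$$
Here $\ell=Wu$ for a fixed matrix with $\|W\|\lessapprox1$. Also $\|\ell\|\ge\gamma$ and $\int\|\ell\|^2\le m+\gamma^2$. If $q$ satisfies (3), then $\Lambda^H\mathbf U=\Phi$, and with high probability
$$\int\langle q,w\rangle=\frac1L\operatorname{tr}(A\Phi^H\Phi)+O(\gamma)=(1+o(1))m.\tag{20}$$
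The last step uses that the normalized trace has variance $\lessapprox1/L$.

Put $y=t/(1+\eta/2)$. We show that, with high probability, every dual polynomial bounded by one satisfies
$$\int\langle q,w\rangle\le(1+o(1))\sqrt{m/y}.\tag{21}$$
Together with (20), this gives $my\le1+o(1)$, contradicting the lower bound on $m$.

If $y\le1$, (21) follows from Cauchy–Schwarz, because $\int\|w\|^2$ has mean $\int\|\ell\|^2$ and variance $\lessapprox1/L$. From now on assume $y>1$, so that $R\le C\log L$.

#### 5.5.2 Showing that large values of the field are nearly uncorrelated

Let $g\sim\mathcal{CN}(0,I/R)$ and $\omega=e^{-Rh(y)}\ge L^{-1+\eta/3}$. Choose a smooth cutoff $0\le\psi\le1$ that is zero on $[0,y]$ and one on $[y+1/\log L,\infty)$, with its first four derivatives $\lessapprox1$. Put
$$b_0=\mathbb E\psi(\|g\|^2),\qquad b_1=\mathbb E\|g\|\psi(\|g\|^2)\ge\sqrt y\,b_0.$$
The gamma density shows that both equal $\omega L^{o(1)}$. Define
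$$\Psi_2(z)=\psi(\|z\|^2)-b_0,\qquad\Psi_3(z)=\psi(\|z\|^2)\frac z{\|z\|}-b_1z.$$
By parity and rotational symmetry, $\Psi_d(g)$ is orthogonal to all polynomials in $g$ of degree less than $d$.

Let $\zeta=w/\|\ell\|$, and let $\kappa(r,r')$ be the normalized inner product of $\ell(r)$ and $\ell(r')$. Put $\mathcal O=\{r:\|\ell(r)\|_\infty\le\gamma\|\ell(r)\|\}$. We claim that, for $r,r'\in\mathcal O$ and $d=2,3$,
$$\big|\mathbb E\Psi_d(\zeta(r))^H\Psi_d(\zeta(r'))\big|\lessapprox\omega|\kappa|^d+\omega^2\big(\|\ell(r)\|_4^4+\|\ell(r')\|_4^4\big).\tag{22}$$

The moment generating function of a uniform unit vector is dominated by that of $g$. Gaussian integration, as in the proof of Lemma 2, gives
$$\mathbb P(\|\zeta(r)\|^2\ge y')\le e^{-Rh(y')}\qquad(y'\ge1).$$
If $|\kappa|>\gamma$, this and Cauchy–Schwarz prove (22).

Suppose $|\kappa|\le\gamma$. The same argument gives
$$\mathbb P\big(\|\zeta(r)\|^2+\|\zeta(r')\|^2\ge2y'\big)\le e^{-2Rh(y'/(1+\gamma))}\qquad(y'\ge1+\gamma).$$
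Both tail bounds survive deleting a summand or replacing any $\varphi_j$ by copies of $g$. For $y'=y-\gamma\log^2L$, the two probabilities are at most $C\omega$ and $C\omega^2$. This is trivial if $y'<1+\gamma$, since then $\omega\ge c$.

Replace the $\varphi_j$ by independent copies of $g$, one at a time. Their first three moments agree. The fourth derivative of $\Psi_d(z)^H\Psi_d(z')$ is $\lessapprox T(z)T(z')$, where
$$T(z)=\mathbf 1\{\|z\|^2\ge y\}+\omega(1+\|z\|).$$
Apart from tails contributing $O(e^{-c\log^2L})$, the partial sums have norm at most $\log L$ and the replaced summand has norm at most $\gamma\log L$. If the threshold $y$ is reached along the Taylor segment, the sum without that summand therefore has squared norm at least $y'$. So replacement $j$ costs $\lessapprox\omega^2(|\ell_j(r)|^4+|\ell_j(r')|^4)$.

After all replacements, Mehler's formula bounds the expectation by $|\kappa|^d\mathbb E\|\Psi_d(g)\|^2\lessapprox\omega|\kappa|^d$. This proves (22).

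#### 5.5.3 Showing that (21) holds

Lemma 1 gives $\int\|\ell\|_4^4\lessapprox1/L$. Thus $\mathcal O^c$ has measure $\lessapprox1/L$, and $\mathbb E\int_{\mathcal O^c}\|w\|\lessapprox1/L$. Since $\|q\|\le1$ implies $\|\Lambda\|_F^2\le L$,
$$b_1\int_{\mathcal O}\langle q,w\rangle\le b_0\int\|\ell\|+\Big|\int_{\mathcal O}\|\ell\|\Psi_2(\zeta)\Big|+\sqrt L\,\Big\|\int_{\mathcal O}\|\ell\|\Psi_3(\zeta)u^H\Big\|_F.$$
The right side does not depend on $q$.

By Lemma 1, both $|\kappa(r,r')|$ and $|u(r)^Hu(r')|$ have second moment $\lessapprox L^{-1}$ and fourth moment $\lessapprox L^{-2}$ in either variable. By (22) and Hölder's inequality, the last two terms have second moments
$$\lessapprox\omega L^{-1}+\omega^2L^{-1/2}\lessapprox\omega^2L^{-\eta/3}.$$
They are therefore at most $b_1L^{-\eta/10}$ with high probability. Dividing by $b_1$, and using $b_0/b_1\le y^{-1/2}$, proves (21). ∎

### 5.6 Proof of Lemma 1

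With $\hat x$ the unitary discrete Fourier transform,
$$u(r)_p=L^{-1/2}\sum_{|k|\le N}\hat x_k\,e^{i2\pi(kp/L+p\nu-k\tau)}.$$
This gives the first two assertions.

For the estimates, it suffices to average over each coset $r_0+g$ of the grid of spacing $1/L$. On such a coset, $u$ is a fixed unitary image of $\pi_gx'$, where $\pi_g$ is the discrete time-frequency shift and $x'=u(\tau_0,0)$. Absorb this unitary into $B$. By (5), $|x'^H\pi_gx'|\lessapprox L^{-1/2}$ for $g\ne0$.

Expand $B=\sum_zb_z\pi_z$, where $b_0=\operatorname{tr}B/L$ and $\sum|b_z|^2=\|B\|_F^2/L$. Conjugation by $\pi_g$ multiplies the $\pi_z$ by distinct characters of $g$. By Parseval's identity, the first mean square equals $\sum_{z\ne0}|b_z|^2|x'^H\pi_zx'|^2$, as required.

For the second estimate, let $T$ be the average of the rank-one projectors onto $\pi_gx'\otimes\pi_gx'$. Then
$$\|T\|_F^2=L^{-2}\sum_g|x'^H\pi_gx'|^4\lessapprox L^{-2}.$$
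The operator $T$ commutes with every $\pi_g\otimes\pi_g$. Two of these unitaries commute up to $e^{i4\pi/L}$, a primitive $L$th root of unity because $L$ is odd. Taking determinants on an eigenspace of $T$ shows that its dimension is divisible by $L$. Hence $\|T\|^2\le\|T\|_F^2/L\lessapprox L^{-3}$. ∎

### 5.7 Proof of Lemma 2

An increment exceeds $L^{-1/8}$ with conditional probability $\lessapprox L^{-3/2}$. More than 50 do so with probability at most $L^{-20}$. Remove these increments and recenter the rest, at a total recentering cost $\lessapprox L^{-5/8}$. The resulting martingale has the same covariance bounds, and increments of norm at most $2L^{-1/8}$.

Put $\tilde\sigma^2=(1+L^{-1/50})\sigma^2$. Stop this martingale when its squared norm reaches $y\tilde\sigma^2$, or just before $\sum\sigma_j^2$ exceeds $\sigma^2$. Its final value $W$ satisfies $\|W\|\lessapprox1$ and
$$\mathbb Ee^{\langle z,W\rangle}\le e^{\tilde\sigma^2\|z\|^2/(2d)}\qquad\text{for }\|z\|\le L^{1/10}.$$
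Put $\vartheta=1-1/y$, and integrate over this ball against $\mathcal N(0,\vartheta d\tilde\sigma^{-2}I)$. The right side integrates to at most $y^{d/2}$. On the left, the ball carries at least half of each tilted Gaussian. Thus
$$\mathbb E\exp\big(\vartheta d\|W\|^2/(2\tilde\sigma^2)\big)\le2y^{d/2}.$$
Markov's inequality finishes the proof. ∎

### 5.8 Proof of Lemma 3

Each list with a target deleted is again independent and uniform, so by a union bound we need only treat one list. By Bernstein's inequality, it suffices to take $r,r'$ on a grid of spacing $L^{-2}$, at distance at least $M/(4L)$ from $r_1,\dots,r_k$.

Put $X_k=p_k^{-1}S(r)^*P_kS(r')$. We prove by induction, simultaneously for all such pairs, that
$$\|X_k-\mathbf K(r,r')\|\le\epsilon_k:=\epsilon e^{bk/L},$$
for a constant $b$ chosen below. The initial error is $\lessapprox L^{-1/2}$.

Assume the claim up to $k$. Write $U=U_{k+1}$, $H=U^*P_kU$, $B=U^*P_kS(r)$ and $B'=U^*P_kS(r')$. Let $\chi$ indicate that the distance requirements still hold at time $k+1$, so that $\mathbb P_k(\chi=0)\le CM^2/L$.

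On $\chi=1$, the claim at the grid point nearest $r_{k+1}$ gives $\|H-p_kI\|\le2\epsilon_k$ and $\|B\|,\|B'\|\le C\epsilon_k$. On this event, $X_{k+1}-X_k$ equals
$$\xi=p_{k+1}^{-1}\big(X_k/L-\chi B^*H^{-1}B'\big).$$
Define $\xi$ by this formula while the claim and distance requirements hold at time $k$, and set it to zero afterwards.

We have $\|\xi\|\le C\epsilon_k^2$. By (11), $\mathbb E_k\|\xi\|^2\lessapprox L^{-2}$ and
$$\mathbb E_kB^*B'=p_kX_k/L+O(1/(LR)).$$
Replace $H^{-1}$ by $p_k^{-1}I$ and then remove $\chi$. Cauchy–Schwarz and (11) give
$$\|\mathbb E_k\xi\|\le\frac{C_1\epsilon_k}L+\frac C{LR}+L^{-3/2+o(1)},$$
with $C_1$ independent of $b$. Take $b=2C_1$. By (4), the accumulated drift is at most $\epsilon_{k+1}/2+C/\log L$.

Lemma 2, with $\sigma=\log^{-2}L$ and $y=\log^2L$, bounds the centered sums by $O(1/\log L+\epsilon^2)=o(\epsilon)$, except with probability $2L^{-20}$. There are $O(L^8)$ pairs and at most $L$ lists. The induction therefore closes with the stated probability. ∎

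### 5.9 Proof of Lemma 4

Expectations are conditional on the past. For a random vector $z\in\mathbb C^R$, write $[z]=\|\mathbb Ezz^H\|^{1/2}$. This is a seminorm, and $[Az]\le2\|A\|[z]$ for a deterministic real-linear $A$.

*A general estimate.* Let $z$ be bounded, with arbitrary dependence on the uniform position $r$. Then
$$\langle Z,S_0(r)z\rangle^2=\tfrac12|z^HZ^Hu|^2+\tfrac12\operatorname{Re}(z^HZ^Hu)^2.$$
For any bounded random scalar $f$, Lemma 1 and duality give
$$\|\mathbb Ef(uu^H-I/L)\|_F+\|\mathbb Efuu^T\|_F\lessapprox L^{-3/4}.$$
Apply this to products of coordinates of $z$ and $\bar z$. The quadratic form $\mathbb E\langle Z,S_0z\rangle^2$ equals $\mathbb E\|Zz\|^2/(2L)$ plus a form with Hilbert–Schmidt norm $\lessapprox L^{-3/4}$. The latter has $\lessapprox L^{3/4}$ eigenvalues above $L^{-9/8}/2$. For $Z$ orthogonal to their eigenspaces,
$$\mathbb E\langle Z,S_0z\rangle^2\le\frac{[z]^2+L^{-1/8}}{2L}\|Z\|_F^2.\tag{23}$$
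By (9) and Jensen's inequality, the same statement holds for $S_i$, with its own exceptional subspace and an extra factor $C$.

*The coefficients of $\Xi$.* Write $\Xi=S_0z+\sum_{i\ge1}S_i(\theta_i\varphi)$. By (C1) and (C2), $z$ and $\theta$ are bounded, and
$$\|\theta\|\le C\epsilon+C\sum_{i\ge1}|\langle\varphi,S_i^*\Lambda_k\rangle|.$$
By (11), $\mathbb E\|S^*\Lambda_k\|^2\le C\beta_k$. By (C3) and (4), $\beta_k/R\le C/\log L\le\epsilon^2$. Fourth moments on the sphere therefore give
$$[\theta_iA(r)\varphi]\le C\epsilon/\sqrt R\tag{24}$$
for every bounded real-linear $A(r)$.

Put $H_{0i}=S_0^*P_kS_i$, which depends only on $r$. Each entry of $H_{00}$ has the form $u^HBu+\operatorname{Re}u^TB'u$ with $\|B\|,\|B'\|\le C$. Lemma 1 gives $\mathbb E\|H_{00}-\mathbb EH_{00}\|^2\lessapprox L^{-1/2}$, and (12) gives $\|\mathbb EH_{00}-p_kI\|\le C\epsilon$.

The first block row of the equation defining $(z,\theta)$ is
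$$p_kz=\chi_0(\lambda\varphi-q_k(r))-\sum_{i\ge1}\theta_iH_{0i}\varphi-(H_{00}-p_kI)z.$$
Moreover,
$$\mathbb E(\lambda\varphi-q_k)(\lambda\varphi-q_k)^H=\frac{\lambda^2}RI+\frac{\Lambda_k^H\Lambda_k}L\preceq\frac{\lambda^2+\beta_k}RI.$$
Taking seminorms yields
$$(p_k-C\epsilon)[z]\le\sqrt{(\lambda^2+\beta_k)/R}+C\epsilon/\sqrt R+L^{-1/5}.$$
Hence $[z]^2\le(1+C\epsilon)(1+\beta_k)/(Rp_k^2)$. Apply (23) to the $n+1$ terms of $\Xi$, using (24) for $i\ge1$. The triangle inequality proves the lemma, with $\mathcal N_k$ the sum of the exceptional subspaces. ∎
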